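# A Short Proof of the Regret Bound for General Function Class Representation Learning in Multitask Bandits and MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Zhao, Du and Huang stated that their algorithm GFUCB, run for $T$ steps on $M$ contextual bandits sharing an unknown $k$-dimensional representation from a class $\Phi$, has regret $\tilde O\big(\sqrt{MdT(Mk+\log\mathcal N(\Phi))}\big)$. Here $d$ is the eluder dimension of the single-task class. We give a short, self-contained proof. Its main step is a deletion argument: sample the large prediction errors at random, delete those that earlier sampled inputs would have exposed, and observe that at most $d$ remain in each task. This replaces the usual pigeonhole argument over disjoint subsequences and treats all tasks at once. It also avoids an invalid step in the original proof. The same argument gives the companion bound for MDPs under global optimism.

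## 1 Introduction

Related decision problems often depend on the same few features. An agent that faces $M$ such problems together should have to learn those features only once. Lu, Zhao, Du and Huang [1] made this precise for an arbitrary representation class $\Phi$. Their main theorem bounds the regret of an optimistic algorithm, GFUCB, by

$$\tilde O\Big(\sqrt{MdT\,(Mk+\log\mathcal N(\Phi))}\Big).$$

The benefit of sharing is that $\log\mathcal N(\Phi)$ appears once inside the parentheses rather than $M$ times.

The difficulty is that the confidence set controls the squared error summed over all tasks, whereas $d$ describes a single task. Charging the whole confidence radius to each task loses a factor $\sqrt M$, and with it the benefit. The proof in [1, Lemma 2] instead treats $\sum_i f^{(i)}(x_i)$ as a member of the single-task class. This is justified only when the inputs $x_i$ coincide, and the class of such sums can have eluder dimension $M$ times larger (Appendix C.1). A proof has to account for how the radius is divided among the tasks, and the division changes at every step.

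### 1.1 Our Contribution

**Counting by Random Deletion.** Let $n$ be the number of step–task pairs with prediction error above $\epsilon$, and let $B$ bound the joint in-sample squared error at each step. Sampling these pairs with probability $p$ gives, directly from the definition of the eluder dimension,

$$pn\le Md+p^2\,TB/\epsilon^2 .$$

Choosing $p$ and integrating over $\epsilon$ bounds the regret. The division of the radius among tasks is handled by linearity of expectation.

**A Complete Short Proof.** The only other ingredient is the standard covering bound for least squares, which we also prove. Appendix A contains the whole proof of the main theorem. It uses no earlier result about the eluder dimension, and needs no confidence widths, matrix factorizations, partitions into subsequences or dyadic classes.

**Scope.** We prove the main theorem of [1] for the same algorithm and at the same rate. Our radius has the order $\tilde O(Mk+\log\mathcal N)$ prescribed in [1, Section 4.2]. It exceeds the explicit formula in the appendix of [1] by a logarithmic factor, and the theorem is false with that formula (Appendix C.2).

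We also prove the MDP bound of [1] for the globally optimistic algorithm that its analysis relies on. The pseudocode printed there is optimistic only one level at a time, and it can violate the bound (Appendix C.3).

## 2 Related Work

For linear representations, Hu et al. [4] introduced optimism over one confidence set shared by all tasks. Their MDP algorithm builds on the global optimism of Zanette et al. [5]. Lu et al. [1] carried this design over to general $\Phi$, and their theorem reappears in the extended version [2].

Russo and Van Roy [3] introduced the eluder dimension. They count large errors by greedily building disjoint subsequences, and then bounding from both sides the number of subsequences on which an input can depend. See [11] for an exposition. Their bound uses one radius for all steps, so applying it to each task incurs the loss described above.

The closest work bounds sums of sensitivities $g_t(x_t)^2/(1+\sum_{s<t}g_t(x_s)^2)$ by $\tilde O(d)$. Such bounds grew out of Wang et al. [6]. They appear in [7, Lemma 5], [8], [9] and, recently, [10, Lemma 7]. Applying one to each task and then using Cauchy–Schwarz is the shortest route to the theorem that we can assemble from earlier work, although we have not seen it written out. That route rests on the sensitivity bound, whose proofs split the steps into dyadic classes, partition each class into independent subsequences, and sum over the parts. Our Lemma 2 replaces both that bound and the Cauchy–Schwarz step with a single expectation.

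Sampling followed by deletion is a classical method. We borrow it from the probabilistic proof of the weak Turán theorem [13, Chapter 3] and from the proof of the crossing lemma by Chazelle, Sharir and Welzl, presented in [14]. To our knowledge its use for the eluder dimension is new. The remaining steps are standard. Lemma 1 is the argument of [3]. Tracking the chosen function in place of a width follows Jin et al. [12]. The MDP reduction follows [4, 5] and uses the telescoping identity of Jiang et al. [15].

## 3 Preliminaries

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$ and set $\alpha=1/(kMT)$. The notation $\tilde O$ hides constants and logarithms of $k,M,T,H,1/\delta$. As in [1], optimization problems are assumed to attain their optima. All selections are measurable.

Let $\Phi$ be a class of maps $\phi:\mathcal X\to\mathbb R^k$ with $\|\phi(x)\|_2\le1$. Let $\mathcal N=\mathcal N(\Phi,\alpha,\|\cdot\|_\infty)$ be its $\alpha$-covering number in the norm $\sup_x\|\phi(x)\|_2$. For a norm bound $D\ge1$, the single-task and multihead classes are

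$$\mathcal F=\{\phi^\top w:\phi\in\Phi,\ \|w\|_2\le D\},\qquad \mathcal F^{\otimes M}=\{(\phi^\top w_1,\dots,\phi^\top w_M):\phi\in\Phi,\ \|w_i\|_2\le D\}.$$

For $g=(g^{(1)},\dots,g^{(M)})$, inputs $x_{s,i}$ and numbers $\eta_{s,i}$, put

$$\|g\|_\infty=\sup_{i,x}|g^{(i)}(x)|,\qquad \|g\|_t^2=\sum_{s<t}\sum_{i=1}^M g^{(i)}(x_{s,i})^2,\qquad \langle\eta,g\rangle_t=\sum_{s<t}\sum_{i=1}^M\eta_{s,i}\,g^{(i)}(x_{s,i}).$$

A $\rho$-net of a class is a set that approximates each member within $\rho$ in $\|\cdot\|_\infty$. By comparing volumes, the ball of radius $D$ in $\mathbb R^k$ is covered within $D\alpha$ by at most $(3/\alpha)^k$ of its points. Moreover, $|\phi^\top w-\bar\phi^\top\bar w|\le\|w-\bar w\|_2+D\|\phi-\bar\phi\|_2$ at every input. Therefore

$$\mathcal F^{\otimes M}\text{ has a }2D\alpha\text{-net of size at most }K:=\mathcal N\cdot(3/\alpha)^{Mk}.\tag{1}$$

This is the only place where we use that the representation is shared.

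### 3.2 Multitask Contextual Bandits

Here $\mathcal X$ is the set of context–action pairs. At step $t\in[T]$, each task $i\in[M]$ presents a context $C_{t,i}$ and an action set $\mathcal A_{t,i}$, which may depend on the past. The agent picks $A_{t,i}\in\mathcal A_{t,i}$ for every $i$. With $x_{t,i}=(C_{t,i},A_{t,i})$, it then observes $R_{t,i}=f_\theta^{(i)}(x_{t,i})+\eta_{t,i}$. Its regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{A\in\mathcal A_{t,i}}f_\theta^{(i)}(C_{t,i},A)-f_\theta^{(i)}(x_{t,i})\Big).$$

### 3.3 Multitask MDP

Here $\mathcal X=\mathcal S\times\mathcal A$, and the agent plays $T$ episodes of $M$ MDPs with horizon $H$. At level $h$ of episode $t$, task $i$ visits $x_{h,t}^{(i)}=(s_{h,t}^{(i)},a_{h,t}^{(i)})$ and pays a reward $R_{h,t}^{(i)}$. The Bellman operator acts on each head:

$$(\mathcal T_hQ)^{(i)}(x)=r_h^{(i)}(x)+\mathbb E_{s'\sim\mathcal P_h^{(i)}(\cdot\mid x)}\max_aQ^{(i)}(s',a).$$

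The optimal action values satisfy $Q_h^\star=\mathcal T_hQ_{h+1}^\star$ and $Q_{H+1}^\star=0$. If $\pi_t^i$ is the policy used for task $i$ in episode $t$, the regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M\big(V_1^{(i)\star}-V_1^{\pi_t^i}\big)\big(s_{1,t}^{(i)}\big).$$

### 3.4 Eluder Dimension

The following definitions are from [3].

**Definition 1.** *An input $x$ is $\epsilon$-independent of $x_1,\dots,x_n$ if some difference $g$ of two members of $\mathcal F$ has $\sum_jg(x_j)^2\le\epsilon^2$ and $|g(x)|>\epsilon$.*

**Definition 2.** *Call a sequence $\epsilon$-eluding if each term is $\epsilon$-independent of the terms before it. Then $\dim_E(\mathcal F,\alpha)$ is the greatest length of an $\epsilon$-eluding sequence with $\epsilon\ge\alpha$.*

## 4 Main Results for Contextual Bandits

### 4.1 Assumptions

We work in the model of [1].

**Assumption 1.1 (Shared Representation).** *The mean rewards satisfy $f_\theta\in\mathcal F^{\otimes M}$.*

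**Assumption 1.2 (Sub-Gaussian Noise).** *Order the pairs $(t,i)$ lexicographically. Conditionally on the inputs of steps $1,\dots,t$ and on all earlier noises, $\mathbb E\,e^{\lambda\eta_{t,i}}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

**Assumption 1.3 (Boundedness).** *The norm bound is $D=\sqrt k$, and $\|f_\theta\|_\infty\le1$.*

**Assumption 1.4 (Eluder Dimension).** *We have $\dim_E(\mathcal F,\alpha)\le d$, where $d\ge1$.*

Assumption 1.2 includes the i.i.d. sub-Gaussian noise of [1]. The norm bounds apply to the whole hypothesis class, as in the proof of [1, Lemma 1]. The normalization $\|f_\theta\|_\infty\le1$ is built into the confidence set of [1], and the remark in Appendix A.1 removes it.

### 4.2 Algorithm Details

**Algorithm 1 (GFUCB [1]).** At each step $t$:

1. Compute $\hat f_t\in\arg\min_{f\in\mathcal F^{\otimes M}}\sum_{s<t}\sum_i\big(f^{(i)}(x_{s,i})-R_{s,i}\big)^2$.
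2. Form $\mathcal F_t=\{f\in\mathcal F^{\otimes M}:\|f-\hat f_t\|_t^2\le\beta,\ \|f\|_\infty\le1\}$.
3. Choose $f_t\in\mathcal F_t$ and $A_{t,i}\in\mathcal A_{t,i}$ to maximize $\sum_if_t^{(i)}(C_{t,i},A_{t,i})$, and play these actions. If $\mathcal F_t$ is empty, play arbitrarily.

### 4.3 Regret Bound

**Theorem 1.** *Let Assumptions 1.1–1.4 hold, let $\delta\in(0,1)$, and set*

$$\beta=20\log(3KMT/\delta)+16=\tilde O(Mk+\log\mathcal N).$$

*With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\operatorname{Reg}(T)\le1+4\sqrt{MdT\beta}\,\log(2kMT)=\tilde O\Big(\sqrt{MdT\,(Mk+\log\mathcal N)}\Big).$$

The proof is in Appendix A.

## 5 Main Results for MDP

### 5.1 Assumptions

As in [1], $D$ is now a constant. Let $\mathcal Q_h\subseteq\mathcal F^{\otimes M}$ be the class used for regression at level $h$, and let $\mathcal Q_{H+1}=\{0\}$. In [1] the regression is over the members with values in $[0,1]$.

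**Assumption 2.1 (Inherent Bellman Error).** *For each $h\in[H]$ and $Q\in\mathcal Q_{h+1}$, there is $\Pi_hQ\in\mathcal Q_h$ with $\|\Pi_hQ-\mathcal T_hQ\|_\infty\le\mathcal I$.*

**Assumption 2.2 (Noise).** *Given the history and the current inputs, the tasks draw their rewards and next states independently. For each fixed $Q\in\mathcal Q_{h+1}$, the centered variable*

$$z_{h,t}^{(i)}[Q]=R_{h,t}^{(i)}+\max_aQ^{(i)}\big(s_{h+1,t}^{(i)},a\big)-(\mathcal T_hQ)^{(i)}\big(x_{h,t}^{(i)}\big)$$

*lies in $[-1,1]$.*

**Assumption 2.3 (Eluder Dimension).** *For each $h$, the heads of the members of $\mathcal Q_h$ form a class of $\alpha$-eluder dimension at most $d$, where $d\ge1$.*

### 5.2 Algorithm Details

Write $\|\cdot\|_{h,t}$ and $\langle\cdot,\cdot\rangle_{h,t}$ for the empirical norm and pairing on the inputs of level $h$. For $Q\in\mathcal Q_{h+1}$, let

$$\hat f_{h,t}[Q]\in\arg\min_{f\in\mathcal Q_h}\sum_{j<t}\sum_i\Big(f^{(i)}\big(x_{h,j}^{(i)}\big)-R_{h,j}^{(i)}-\max_aQ^{(i)}\big(s_{h+1,j}^{(i)},a\big)\Big)^2.$$

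**Algorithm 2 (global optimism, after [4, 5]).** In each episode $t$:

1. Choose $f_{h,t}\in\mathcal Q_h$ for $h\in[H+1]$ to maximize $\sum_i\max_af_{1,t}^{(i)}(s_{1,t}^{(i)},a)$, subject to $\|f_{h,t}-\hat f_{h,t}[f_{h+1,t}]\|_{h,t}^2\le\beta$ for all $h\in[H]$.
2. At level $h$ of task $i$, act greedily with respect to $f_{h,t}^{(i)}$.

Each confidence set is thus centered on a fit to the optimistic function of the next level. The proofs of Lemmas 3 and 5 in [1] rely on this coupling.

### 5.3 Regret Bound

**Theorem 2.** *Let Assumptions 2.1–2.3 hold, let $\delta\in(0,1)$, and set*

$$\beta=40\log(6HK^3MT/\delta)+128MD^2+16MT(\mathcal I+8D\alpha)^2.$$

*With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\operatorname{Reg}(T)=\tilde O\Big(MH\sqrt{Tdk}+H\sqrt{MTd\log\mathcal N}+MHT\mathcal I\sqrt d\Big).$$

The proof is in Appendix B.

## 6 Conclusion

The regret bound for GFUCB comes from two facts. Sharing a representation makes the multihead class cheap to cover. Random deletion then converts the joint in-sample error into prediction error, however that error is spread over tasks and steps. The second fact uses no linear structure, so it applies to any family of tasks with a joint least-squares confidence set.

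## References

[1] R. Lu, A. Zhao, S. S. Du, G. Huang. Provable general function class representation learning in multitask bandits and MDPs. NeurIPS 2022. arXiv:2205.15701.

[2] R. Lu, Y. Yue, A. Zhao, S. S. Du, G. Huang. Towards understanding the benefit of multitask representation learning in decision process. arXiv:2503.00345.

[3] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

[4] J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML 2021. arXiv:2102.04132.

[5] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML 2020.

[6] R. Wang, R. Salakhutdinov, L. F. Yang. Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. NeurIPS 2020. arXiv:2005.10804.

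[7] D. Kong, R. Salakhutdinov, R. Wang, L. F. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.

[8] C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. arXiv:2212.05949.

[9] Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713.

[10] M. Pedramfar, S. Ravanbakhsh. The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908.

[11] D. J. Foster, A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

[12] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021.

[13] N. Alon, J. H. Spencer. *The Probabilistic Method*. Wiley.

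[14] M. Aigner, G. M. Ziegler. *Proofs from THE BOOK*. Springer.

[15] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

[16] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT 2023.

## A Bandit Regret Bound Analysis

### A.1 Main Proof

The first lemma controls the noise. The second is a deterministic statement that turns in-sample error into prediction error.

**Lemma 1.** *Let Assumption 1.2 hold, and let $\mathcal G$ be a class of $M$-head functions with a $\frac{c}{MT}$-net of size at most $J$. Put $\ell=\log(3JMT/\delta)$. With probability at least $1-\delta$,*

$$\langle\eta,g\rangle_t\le\tfrac14\|g\|_t^2+5\ell+c^2\qquad\text{for all }g\in\mathcal G,\ t\in[T].$$

**Lemma 2.** *Let $\mathcal F$ be any class with $\dim_E(\mathcal F,\alpha)\le d$, where $d\ge1$, and fix any inputs $x_{t,i}$. Let every head of $g_1,\dots,g_T$ be a difference of two members of $\mathcal F$. Suppose that $\|g_t\|_\infty\le C$ and $\|g_t\|_t^2\le B$ for all $t$, where $C\ge\alpha$ and $B\ge MC^2$. Then*

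$$\sum_{t=1}^T\sum_{i=1}^M\big|g_t^{(i)}(x_{t,i})\big|\le MT\alpha+2\sqrt{MdTB}\,\log(C/\alpha).$$

*Proof of Theorem 1.* By (1), Lemma 1 applies to $\mathcal G=\mathcal F^{\otimes M}-f_\theta$ with $c=2$ and $J=K$. Work on its event. Since $\hat f_t$ fits the data at least as well as $f_\theta$, the difference $g=\hat f_t-f_\theta$ satisfies

$$\|g\|_t^2\le2\langle\eta,g\rangle_t\le\tfrac12\|g\|_t^2+10\ell+8.$$

Hence $\|g\|_t^2\le\beta$, so $f_\theta\in\mathcal F_t$ for every $t$.

Put $g_t=f_t-f_\theta$. Since $f_\theta$ with its optimal actions is a candidate in step 3,

$$\operatorname{Reg}(T)\le\sum_{t,i}g_t^{(i)}(x_{t,i}).$$

Both $f_t$ and $f_\theta$ lie in $\mathcal F_t$, so $\|g_t\|_\infty\le2$ and $\|g_t\|_t^2\le4\beta$. As $\beta\ge Mk$, Lemma 2 applies with $C=2$ and $B=4\beta$, and gives the stated bound. ∎

*Remark.* The proof is unchanged if the regression is also restricted to $\|f\|_\infty\le1$, as in the appendix of [1]. If $\|f_\theta\|_\infty\le1$ is not assumed, drop that constraint from $\mathcal F_t$ and take $C=2\sqrt k$. Only the logarithm changes, to $\log(2k^{3/2}MT)$.

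### A.2 Detailed Proof

*Proof of Lemma 1.* Fix $t$ and a net point $\bar g$. Conditioning on one noise at a time gives

$$\mathbb E\exp\Big(\tfrac14\langle\eta,\bar g\rangle_t-\tfrac1{32}\|\bar g\|_t^2\Big)\le1.$$

By Markov's inequality, $\langle\eta,\bar g\rangle_t\le\frac18\|\bar g\|_t^2+4\ell$ except with probability $e^{-\ell}$. Also, each noise satisfies $|\eta_{s,i}|\le\sqrt{2\ell}$ except with probability $2e^{-\ell}$. All these bounds hold together except with probability $(JT+2MT)e^{-\ell}\le\delta$.

Given $g\in\mathcal G$, take $\bar g$ within $c/(MT)$ of it. Then $\|\bar g\|_t^2\le2\|g\|_t^2+2c^2$, and so

$$\langle\eta,g\rangle_t\le\langle\eta,\bar g\rangle_t+c\sqrt{2\ell}\le\Big(\tfrac14\|g\|_t^2+\tfrac{c^2}4+4\ell\Big)+\Big(\ell+\tfrac{c^2}2\Big).\qquad∎$$

*Proof of Lemma 2.* Let $m=\min\{d,T\}$ and fix $\epsilon\in[\alpha,C]$. Let $n(\epsilon)$ be the number of pairs $(t,i)$ with $|g_t^{(i)}(x_{t,i})|>\epsilon$. Put each such pair into a set $S$ independently with probability $p$. Then delete every $(t,i)\in S$ for which

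$$Z_{t,i}:=\sum_{s<t:\ (s,i)\in S}g_t^{(i)}(x_{s,i})^2>\epsilon^2,$$

where all the sums are computed before any deletion.

In each task, the inputs of the surviving pairs form an $\epsilon$-eluding sequence. Indeed, if $(t,i)$ survives, then $|g_t^{(i)}(x_{t,i})|>\epsilon$, while the squares of $g_t^{(i)}$ on the earlier survivors of task $i$ sum to at most $Z_{t,i}\le\epsilon^2$. So at most $Mm$ pairs survive.

The variable $Z_{t,i}$ is independent of whether $(t,i)\in S$. By Markov's inequality, the expected number of deletions is therefore at most

$$\sum_{t,i}p\,\frac{\mathbb EZ_{t,i}}{\epsilon^2}\le\frac{p^2}{\epsilon^2}\sum_t\|g_t\|_t^2\le\frac{p^2TB}{\epsilon^2}.$$

Every pair in $S$ either survives or is deleted, so

$$p\,n(\epsilon)=\mathbb E|S|\le Mm+p^2TB/\epsilon^2.$$

Take $p=\epsilon\sqrt{Mm/(TB)}$, which is at most $C\sqrt{M/B}\le1$. This gives $n(\epsilon)\le2\sqrt{MdTB}/\epsilon$. Finally,

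$$\sum_{t,i}\big|g_t^{(i)}(x_{t,i})\big|\le MT\alpha+\int_\alpha^Cn(\epsilon)\,\mathrm d\epsilon\le MT\alpha+2\sqrt{MdTB}\,\log(C/\alpha).\qquad∎$$

## B Linear MDP Regret Analysis

### B.1 Main Proof

The confidence bound must now hold uniformly over the function used at the next level.

**Lemma 3.** *In the setting of Theorem 2, with probability at least $1-\delta/2$,*

$$\big\|\hat f_{h,t}[Q]-\Pi_hQ\big\|_{h,t}^2\le\beta\qquad\text{for all }h\in[H],\ t\in[T],\ Q\in\mathcal Q_{h+1}.$$

*Proof of Theorem 2.* Define $f_{H+1}^*=0$ and $f_h^*=\Pi_hf_{h+1}^*$. Since $\mathcal T_h$ does not increase sup-norm distances, $\|f_1^*-Q_1^\star\|_\infty\le H\mathcal I$. On the event of Lemma 3, the sequence $(f_h^*)$ is feasible in every episode. Hence

$$\sum_iV_1^{(i)\star}\big(s_{1,t}^{(i)}\big)\le\sum_i\max_af_{1,t}^{(i)}\big(s_{1,t}^{(i)},a\big)+MH\mathcal I.\tag{2}$$

Let $\mathbb E_t$ denote expectation given the earlier episodes and the initial states of episode $t$. Because the actions are greedy,

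$$\mathbb E_t\,(\mathcal T_hf_{h+1,t})^{(i)}\big(x_{h,t}^{(i)}\big)=\mathbb E_t\Big[R_{h,t}^{(i)}+f_{h+1,t}^{(i)}\big(x_{h+1,t}^{(i)}\big)\Big],$$

where the last term is zero for $h=H$. Summing over $h$ and telescoping gives

$$\max_af_{1,t}^{(i)}\big(s_{1,t}^{(i)},a\big)-V_1^{\pi_t^i}\big(s_{1,t}^{(i)}\big)=\mathbb E_t\sum_h\big(f_{h,t}-\mathcal T_hf_{h+1,t}\big)^{(i)}\big(x_{h,t}^{(i)}\big).\tag{3}$$

Put $g_{h,t}=f_{h,t}-\Pi_hf_{h+1,t}$ and $W_t=\sum_{h,i}g_{h,t}^{(i)}(x_{h,t}^{(i)})$. By (2), (3) and Assumption 2.1, on the event of Lemma 3,

$$\operatorname{Reg}(T)\le2MHT\mathcal I+\sum_t\mathbb E_tW_t.$$

We always have $|W_t|\le2DMH$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_t\mathbb E_tW_t\le\sum_tW_t+DMH\sqrt{8T\log(2/\delta)}.$$

Lemma 3 and the constraint in Algorithm 2 give $\|g_{h,t}\|_{h,t}^2\le4\beta$. Apply Lemma 2 at each level with $C=2D$ and $B=4\beta\ge MC^2$. With probability at least $1-\delta$,

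$$\operatorname{Reg}(T)\le2MHT\mathcal I+DMH\sqrt{8T\log(2/\delta)}+H+4H\sqrt{MdT\beta}\,\log(2D/\alpha).$$

Since $\beta=\tilde O(Mk+\log\mathcal N+MT\mathcal I^2)$, the theorem follows. ∎

### B.2 Detailed Lemma Proof

*Proof of Lemma 3.* By (1), the class $\mathcal Q_h-\mathcal Q_h$ has a $4D\alpha$-net of size at most $K^2$. Also, $\mathcal Q_{h+1}$ has a $4D\alpha$-net consisting of at most $K$ of its own members: pick one member from each ball of the cover (1) that meets it.

For each $\bar Q$ in the latter net, the noise $z_h[\bar Q]$ satisfies Assumption 1.2, by Assumption 2.2 and Hoeffding's lemma. Apply Lemma 1 for each $h$ and $\bar Q$, with $c=4D$, $J=K^2$ and failure probability $\delta/(2HK)$. Put $\ell=\log(6HK^3MT/\delta)$. With probability at least $1-\delta/2$,

$$\langle z_h[\bar Q],g\rangle_{h,t}\le\tfrac14\|g\|_{h,t}^2+5\ell+16D^2$$

for all $h$, $t$, $\bar Q$ and $g\in\mathcal Q_h-\mathcal Q_h$.

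Given $Q\in\mathcal Q_{h+1}$, take $\bar Q$ within $4D\alpha$ of it. Then $z_h[Q]$ and $z_h[\bar Q]$ differ by at most $8D\alpha$ in each entry. The regression targets for $Q$ thus equal $\Pi_hQ+z_h[\bar Q]+b$, where each entry of $b$ has magnitude at most $\mathcal I+8D\alpha$.

Let $g=\hat f_{h,t}[Q]-\Pi_hQ$. Optimality of the fit and the inequality $2uv\le4u^2+v^2/4$ give

$$\|g\|_{h,t}^2\le2\langle z_h[\bar Q]+b,g\rangle_{h,t}\le\tfrac34\|g\|_{h,t}^2+10\ell+32D^2+4MT(\mathcal I+8D\alpha)^2.$$

Rearranging yields $\|g\|_{h,t}^2\le\beta$. ∎

## C Discussion

Three examples justify the departures from [1] listed in Section 1. The proofs above do not depend on them.

### C.1 Sums of Heads

Take $k=D=1$, $\mathcal X=\{0,1\}$ and $\Phi=\{\phi\}$ with $\phi(x)=x$. Then $\dim_E(\mathcal F,\epsilon)=1$ for $\epsilon<1$. The sums of heads are the functions $\sum_iw_ix_i$ on $\{0,1\}^M$. For this class the $M$ unit vectors form an $\epsilon$-eluding sequence, so its eluder dimension is at least $M$.

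### C.2 The Radius Must Grow with $T$

Use the class of C.1 with $M=1$, actions $0$ and $1$, true parameter $\theta>0$ and standard Gaussian noise. The radius in [1, Appendix A.1] becomes

$$12+12\log(1/\delta)+\frac8T\sqrt{t\big(t+\log(2t^2/\delta)\big)}.$$

For $t\le T$ this is at most a constant $b$ that depends only on $\delta$.

Draw in advance the noises for the successive plays of action $1$, and let $S_n$ be the sum of the first $n$. By the law of the iterated logarithm, $\liminf S_n/\sqrt n=-\infty$ almost surely. So there is an $n_0$, independent of $T$, such that with probability greater than $\delta$ some $n\in(b,n_0]$ has $S_n<-(\sqrt b+1)\sqrt n$.

Set $\theta=1/\sqrt{n_0}$ and work on this event. After $n$ plays of action $1$, the estimate is the projection of $\theta+S_n/n$ onto $[-1,1]$, which is below $-\sqrt{b/n}$. Every parameter in the confidence set is then negative, so the algorithm plays action $0$. That action changes neither the estimate nor the empirical norm, so action $1$ is never played again.

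The regret is therefore at least $(T-n_0)\theta$ with probability greater than $\delta$, which is incompatible with a bound of $\tilde O(\sqrt T)$. See [16] for related lower bounds on confidence radii under adaptive sampling.

### C.3 Optimism One Level at a Time

The pseudocode in [1, Algorithm 2] builds its regression targets from least-squares estimates, and uses optimism only to select the current action.

Consider one noiseless task with states $\{\mathrm{on},\mathrm{off}\}$, actions $\{0,1\}$ and initial state $\mathrm{on}$. The pair $(\mathrm{on},1)$ leads to $\mathrm{on}$, and every other pair leads to $\mathrm{off}$. The only nonzero reward is $1$, paid for $(\mathrm{on},1)$ at level $H$. Use one-hot features and all $[0,1]$-valued functions. Then $k=4$, $D=2$, $d\le4$, $\mathcal N=1$ and $\mathcal I=0$.

Until a reward is seen, zero is a least-squares fit at every level. With this fit and any radius $\beta$, a pair tried $n$ times at a level has optimistic value $\min\{1,\sqrt{\beta/n}\}$, read as $1$ when $n=0$. A least-tried action is thus always a maximizer, and the pseudocode permits playing $0,1,0,1,\dots$ at each state of each level.

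In that run, only every second visit to $\mathrm{on}$ reaches $\mathrm{on}$ at the next level, so the first reward arrives in episode $2^H$. For $T=2^H-1$ the regret equals $T$, whereas the claimed bound is $\tilde O(H\sqrt T)=\tilde O(\sqrt T)$.
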